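# What a timed question buys: Sharp bounds for the elicitation of random preference systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time elicitation, proposed by Jansen, Blocher, Augustin and Schollmeyer, infers strength of preference from the time needed to rank pairs of consequences. We ask how the precision of the elicited utilities depends on the number of questions. We answer this for $n$ consequences with independent uniform utilities, error-free responses and procedures that use only the order of the times. With high probability, confining every utility to an interval of length $n^{-\alpha}$ takes $(1+o(1))n$ questions for $0<\alpha<1$, $(2+o(1))n$ questions for $1<\alpha<2$, and $\Theta(n\log n)$ questions for $2<\alpha<3$. The end of this scale is governed by $T=\exp\sqrt{2\ln 3\,\ln n}$. Up to powers of $\log n$, the imprecision left after all questions is $T/n^3$, and $nT$ questions are necessary and sufficient for the answers to imply the entire preference system. The last lower bound holds even if the questions are chosen with knowledge of the utilities.

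## 1 Introduction

A decision maker who cannot state numerical utilities may still rank consequences, and may feel more strongly about some rankings than about others. The preference systems of Jansen et al. (2018) record both kinds of information. Jansen et al. (2022) obtain the second kind without asking for it: their *time elicitation* presents pairs of consequences and reads a faster answer as a stronger preference. They prove that presenting all pairs recovers the system. They also save questions by assuming that reciprocal times are additive, which they regard as a strong assumption.

Without additivity, only the order of the times is meaningful. Three questions then arise.

(I) How many questions does a prescribed precision of the utilities cost?

(II) Which precision can be reached at all?

(III) After how many questions can further answers no longer affect any decision?

We answer them for an error-free decision maker whose $n$ utilities are independent and uniform. Put $T=\exp\sqrt{2\ln3\,\ln n}$, which grows faster than every power of $\log n$ and more slowly than every power of $n$. With probability tending to one, the costs are as follows.

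| Goal | Questions necessary and sufficient |
|---|---|
| imprecision $n^{-\alpha}$, $0<\alpha<1$ | $(1+o(1))\,n$ |
| imprecision $n^{-\alpha}$, $1<\alpha<2$ | $(2+o(1))\,n$ |
| imprecision $n^{-\alpha}$, $2<\alpha<3$ | $\Theta(n\log n)$ |
| the answers imply the entire system | $nT(\log n)^{\pm O(1)}$ |

The entire system has imprecision $n^{-3}T(\log n)^{\pm O(1)}$.

Several lines of work are related. Echenique and Saito (2017) characterize response times that are monotone in utility differences. Kaufmann et al. (2025) use the order of response times for reward learning and report savings in experiments. Question (II) is a one-dimensional problem of ordinal embedding. The error bounds of Arias-Castro (2017) and Ellenberg and Jain (2019) depend on the largest gap between the points, so they do not go below $n^{-1}$. Ellenberg and Jain also ask, for comparisons within triples, whether the set of compatible configurations is typically round or pointed.

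Question (III) is close to sorting $X+Y$. In the worst case this takes $\Theta(n^2)$ comparisons of sums (Fredman, 1976). Kane et al. (2019) need only $O(n\log^2n)$ queries, but these involve up to eight numbers and are not available here. Our lower bound shows that, with four numbers per comparison, even random inputs have no certificate of size $n(\log n)^{O(1)}$. It does so by counting the facets of a chamber in a hyperplane arrangement. By contrast, the unweighted average over all chambers is $O(n)$ (Fukuda et al., 1993; see also Anthony, 2026). We are not aware of earlier matching bounds for (I)–(III).

Section 2 gives an informal account and Section 3 fixes the model. Section 4 treats (II) and (III), and Section 5 treats (I). Section 6 contains an example and Section 7 concludes.

## 2 Summary for a non-mathematical audience

One timed answer can be compared with all earlier ones. A small group of well-understood consequences can therefore serve as a ruler. One question places a new consequence on this ruler. A second question, chosen in light of the first, works like a vernier scale and doubles the number of correct digits. A third question cannot repeat the trick, because there are too few pairs to build a finer scale. From then on, a question is worth only a bounded number of yes-or-no answers.

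Complete certainty is more expensive still. A small change in one utility can be hidden by smaller changes in many others, and many questions are needed to exclude all such possibilities.

## 3 Preliminaries

Let $A=\{1,\dots,n\}$. A *preference system* $[A,R_1,R_2]$ consists of a relation $R_1$ on $A$ and a relation $R_2$ on $R_1$. A utility vector *represents* it if its values respect $R_1$ and its differences respect $R_2$, with strict preferences giving strict inequalities.

**Assumption 1.** The true system is the complete system induced by independent uniform utilities $u_1,\dots,u_n\in[0,1]$. Presented pairs are ranked correctly, and the consideration time for $\{a,b\}$ is strictly decreasing in $|u_a-u_b|$.

Ties have probability zero and are ignored. The best consequence $a^*$ and the worst consequence $a_*$ are known in advance, as Jansen et al. (2022) require for expectation intervals. A *question* presents one pair. A *procedure* chooses each question from $a^*$, $a_*$, the previous rankings, the order of the previous times and its own randomness.

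Let $B$ be a set of $m$ presented pairs. Write them as $(a_i,b_i)$ so that $d_i(v)=v_{a_i}-v_{b_i}$ satisfies $0<d_1(u)<\dots<d_m(u)$. The elicited sub-system is represented by the vectors in
$$K_B=\{v\in\mathbb R^n:\ 0<d_1(v)<\dots<d_m(v),\ \ v_{a_*}<v_a<v_{a^*}\text{ for }a\ne a_*,a^*\}.$$
Write $K^*$ for this set when all pairs have been presented.

**Definition 1.** The *imprecision* $\omega(B)$ is the supremum of $\|v-v'\|_\infty$ over $v,v'\in K_B$ normalized to $0$ at $a_*$ and $1$ at $a^*$. Its value for the set of all pairs is $\omega^*$. The set $B$ is *exhaustive* if $K_B=K^*$.

Thus $\omega(B)$ is the greatest length that a generalized expectation interval (of granularity zero) can have under a precise probability.

For $q=(a,b,c,d)\in A^4$ put $r_q=e_a+e_b-e_c-e_d$. A vector $r=r_q$ with $r\cdot u>0$ is a *statement*, and its *margin* is $g(r)=n^3\,r\cdot u$. The cone $K^*$ is cut out by all statements, and $K_B$ by at most $m+2n$ of them. Presenting $\{a,c\}$ and $\{b,d\}$ fixes the sign of $r_q\cdot v$ on $K_B$. We call this *settling* $q$. Trivial or repeated pairs are skipped.

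Exhaustiveness formalizes (III). An act is $\mathcal A|\mathcal M$-dominant if it maximizes expected utility for every representation and every probability in the credal set $\mathcal M$. If $B$ is exhaustive, the elicited and the true system have the same dominant acts in all decision problems. If it is not, some statement $r_{(a,b,c,d)}$ is negative somewhere on $K_B$. The even lottery on $a,b$ then dominates that on $c,d$ in the true system only.

Call a set of vectors *$\varepsilon$-accurate* if each of its elements has a positive affine transform within $\varepsilon$ of $u$ in the maximum norm. If $K_B$ is $\varepsilon$-accurate and $u_{a^*}-u_{a_*}\ge1/2$, then $\omega(B)=O(\varepsilon)$.

Throughout, $n$ is large, $\|\cdot\|$ is the Euclidean or spectral norm, and
$$\ell=\ln n,\qquad L=\sqrt{2\log_3n},\qquad T=3^L .$$
"With high probability" (w.h.p.) means probability $1-o(1)$. "With overwhelming probability" (w.o.p.) means probability $1-O(n^{-k})$ for every fixed $k$, uniformly in all parameters. We write $X\prec Y$ if $X\le\ell^CY$ w.o.p. for an absolute constant $C$. We use three tools.

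**(D) Density.** If $r_1,\dots,r_s$ are linearly independent integer vectors, then $(r_i\cdot u)_i$ has density at most $1$. To see this, choose $s$ coordinates with nonzero determinant and condition on the others.

**(A) Averaging.** If $|X|\le n^{O(1)}$ and $|X|\prec y$ for a number $y\ge1$, then $|E[X\mid\mathcal F]|\prec y$ for any $\sigma$-field $\mathcal F$. This follows from Markov's inequality for $E[(|X|-\ell^Cy)_+\mid\mathcal F]$.

**(B) Bernstein's inequality** (Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent centred $n_1\times n_2$ matrices with $\|Z_i\|\le b$, and let $\sigma^2=\max\{\|\sum EZ_iZ_i^\top\|,\|\sum EZ_i^\top Z_i\|\}$. Then
$$P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le(n_1+n_2)\exp\frac{-t^2}{2\sigma^2+2bt/3}.$$
For $n_1,n_2\le n$ this gives $\|\sum Z_i\|\prec\sigma+b$. In particular, let $S$ be a sum of independent positive semidefinite matrices, or nonnegative numbers, each of norm at most $b$. Then $\|S-ES\|\prec\sqrt{b\|ES\|}+b$.

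## 4 Elicitation of the entire preference system

The following heuristic explains $T$. Moving one utility by $t/n^3$ violates about $t$ statements. Each can be repaired by moving its three other utilities a third as far, which violates further statements. The cascade touches about $t\cdot(t/3)\cdot(t/9)\cdots\approx3^{(\log_3t)^2/2}$ consequences, and it runs out of room at $t=T$. The next two subsections prove the corresponding upper and lower bounds.

### 4.1 Procedure 1: Asking only what is not implied

The procedure follows the principle of selective sampling (Cohn et al., 1994), which Jamieson and Nowak (2011) applied to ranking.

1. Present $\{1,a\}$ for all $a\ne1$. This determines the ranking of $A$.
2. Give each $q\in A^4$ an independent uniform arrival time $\tau_q\in[0,1]$.
3. In order of arrival, settle $q$ unless $r_q\cdot v$ already has constant sign on $K_B$.

The test in step 3 is a linear programming problem, and the final $B$ is always exhaustive. To count the questions, we first count near-ties.

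**Proposition 1.** Fix $j\in\{1,2,3\}$, signs $\sigma_1,\dots,\sigma_j$, an interval $I$ of length $\eta\le1$, a probability $p>0$ and $D\ge\max\{1,pn^j\eta\}$. Keep each $j$-tuple of distinct elements of a fixed subset of $A$ independently with probability $p$. Let $N$ count the kept tuples with $\sum_i\sigma_iu_{a_i}\in I$. Then
$$EN\le D,\qquad |N-EN|\prec\sqrt D+D/\sqrt n .$$
Moreover, $N\prec D$ simultaneously for all intervals of length $\eta$.

*Proof.* The first claim is (D). The last follows from the others by covering $[-3,3]$ with $O(n^3)$ intervals of length $\max\{\eta,n^{-3}\}$.

We prove the deviation bound by induction on $j$. Colour the consequences independently and uniformly with $j$ colours. Let $N'$ count only the tuples whose $i$th entry has colour $i$ for every $i$. The average of $j^jN'$ over colourings is $N$, so by (A) it suffices to treat $N'$ for a fixed colouring.

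Let $N_i$ be the expectation of $N'$ given the utilities of colours $1,\dots,i$, and put $N_{j+1}=N'$. For $1\le i\le j$, given the colours below $i$, the variable $N_i$ is a sum of independent nonnegative terms, one for each consequence of colour $i$. Its mean is $N_{i-1}$. Each term is at most $p$ times the conditional expectation of the largest number of signed $(j-1)$-fold sums in an interval of length $\eta$. By induction and (A), this bound is $\prec p(1+n^{j-1}\eta)\le1+D/n$. For $j=1$ it is trivial.

Finally, given $u$, the variable $N_{j+1}$ is binomial with mean $N_j$. Starting from $N_0\le D$, (B) gives successively $|N_i-N_{i-1}|\prec\sqrt D+D/\sqrt n$. ∎

Now let $0<p\le1$ and $1\le D\le n$, and suppose that $\eta=D/(pn^3)\le1/\ell$. Let $Q^\pm$ consist of the $q$ with distinct entries, $\tau_q\le p$ and $0<\pm r_q\cdot u\le\eta$. For $i=2,3,4$ define
$$\deg^\pm(a)=\#\{q\in Q^\pm:q_1=a\},\qquad W_i^\pm(a,b)=\#\{q\in Q^\pm:q_1=a,\ q_i=b\},$$
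and $\overline W_i^\pm(a,b)=E[W_i^\pm(a,b)\mid u_a,u_b]$. For $s,t\in[0,1]$ put
$$\kappa_2(s,t)=1-|s+t-1|,\qquad \kappa_3(s,t)=\kappa_4(s,t)=1-|s-t|,\qquad \rho(s)=\tfrac12+s(1-s).$$
Note that $\int_0^1\kappa_i(s,t)\,dt=\rho(s)\in[\frac12,\frac34]$. Sums and differences of two utilities have triangular densities. Hence all entries of $\overline W_i^\pm$ lie in $[0,D/n]$, and
$$\overline W_i^\pm(a,b)=\frac Dn\big(\kappa_i(u_a,u_b)+O(1/\ell)\big)\qquad(a\neq b).\tag{1}$$

**Proposition 2.** For an absolute constant $C_0$, w.o.p. and for all $a$ and $i$,
$$|\deg^\pm(a)-D\rho(u_a)|\le\ell^{C_0}\sqrt D+O(D/\ell),\qquad \|W_i^\pm-\overline W_i^\pm\|\le\ell^{C_0}\sqrt D .$$

*Proof.* The first bound is Proposition 1, applied conditionally on $u_a$.

For the second, drop the indices. By (A) and convexity of the norm, we may fix a colouring with four colours and count only the $q$ whose entries have colours $1,2,3,4$ in this order. Rows $a$ then have colour $1$ and columns $b$ have colour $i$. Let $c,d$ range over the other two colours. Write $x_a=u_a$ for colours $1,2$ and $x_a=-u_a$ for colours $3,4$. Let $I=\pm(0,\eta]$.

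Put $W'=E[W\mid u]$. Its row and column sums are $\prec D$, by Proposition 1 and (A). Given $u$, the matrix $W-W'$ is a sum of independent terms $(1[\tau_q\le p]-p)e_ae_b^\top$. Its parameter $\sigma^2$ is at most the largest row or column sum of $W'$. Hence $\|W-W'\|\prec\sqrt D$.

The matrix $M=W'-\overline W$ has entries $\Phi(x_a+x_b)$, where
$$\Phi(s)=p\sum_{c,d}\big(1_I(s+x_c+x_d)-E\,1_I(s+x_c+x_d)\big).$$
Proposition 1 gives $\|\Phi\|_\infty\prec p(1+n^2\eta)\le2$. Together with the row sums, this shows that every row $m_a$ of $M$ satisfies $\|m_a\|^2\prec D$.

We bound the second moments of the rows by Fourier series on $[-4,4]$. For $\xi\in\mathbb Z$ let $\chi_\xi(s)=e^{2\pi\mathrm i\xi s/8}$ and $\hat f(\xi)=\int f\,\overline{\chi_\xi}$. Then
$$\hat\Phi(\xi)=p\,\hat1_I(\xi)\,(SS'-ES\,ES'),\qquad S=\sum_c\chi_\xi(x_c),\quad S'=\sum_d\chi_\xi(x_d).$$
Both sums have mean $O(n/(1+|\xi|))$ and deviation $\prec\sqrt n$. So, simultaneously for $|\xi|\le n^{10}$,
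$$|\hat\Phi(\xi)|\prec p\,|\hat1_I(\xi)|\Big(n+\frac{n^{3/2}}{1+|\xi|}\Big).$$
For larger $|\xi|$ we have $|\hat\Phi(\xi)|=O(n^2/|\xi|)$. A unit vector $y$ satisfies $|\sum_by_b\chi_\xi(x_b)|^2\le n$. Parseval's identity therefore gives, simultaneously for all such $y$,
$$\int\Big|\sum_by_b\Phi(s+x_b)\Big|^2ds\prec p^2n^2\int\Big|\sum_by_b1_I(s+x_b)\Big|^2ds+p^2\eta^2n^4+n^{-5}.$$
By Cauchy–Schwarz and Proposition 1, the integral on the right is $\prec(1+n\eta)\eta$. Since $p\eta=D/n^3$ and $D\le n$, the right side is $\prec D/n$.

Condition on all utilities outside colour $1$. The rows are then independent, and we have shown $\|Em_am_a^\top\|\prec D/n$. Replace by zero any row that violates its bound $\|m_a\|^2\prec D$. W.o.p. this changes nothing. Now (B) yields $\|M\|^2=\|\sum_am_am_a^\top\|\prec D$. ∎

The limiting kernels define the matrix
$$\Delta(a,b)=\rho(u_a)1[a=b]+\tfrac1n(\kappa_2-2\kappa_3)(u_a,u_b).$$
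The next proposition says that $\Delta$ detects every non-affine change of the utilities.

**Proposition 3.** For an absolute $c>0$, w.o.p. $\|\Delta h\|\ge c\|h\|$ for all $h$ orthogonal to $\mathbf 1$ and $u$.

*Proof.* We show that, for some $c$, the inequality holds whenever the empirical distribution function of $u$ is within $c$ of the uniform one. That condition holds w.o.p. by (B).

Suppose no such $c$ exists. Then there is a sequence of pairs $(u,h)$ in which the empirical distribution tends to the uniform one, $h\perp\mathbf1,u$ has mean square $1$, and $\Delta h\to0$ in mean square. The functions
$$s\mapsto-\frac1{n\rho(s)}\sum_b(\kappa_2-2\kappa_3)(s,u_b)h_b$$
are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly to some $\phi$. Their value at $u_a$ is $h_a-(\Delta h)_a/\rho(u_a)$. Hence $h_a-\phi(u_a)\to0$ in mean square. It follows that $\int\phi^2=1$, that $\phi$ is orthogonal to all affine functions, and that
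$$\rho(s)\phi(s)+\int_0^1(\kappa_2-2\kappa_3)(s,t)\phi(t)\,dt=0 .$$
Multiplying by $4\phi(s)$ and integrating gives
$$\iiint\big(\phi(s)+\phi(t)-\phi(w)-\phi(s+t-w)\big)^2\,ds\,dt\,dw=0,$$
where all four arguments range over $[0,1]$. By continuity the integrand vanishes everywhere. Taking $w=(s+t)/2$ shows that $\phi$ is affine, a contradiction. ∎

Let $K(p)$ be the set of $v$ that rank $A$ as $u$ does and give $r_q$ the same sign as $u$ whenever $\tau_q\le p$.

**Proposition 4.** Put $C_1=2C_0+4$ and $\varepsilon_p=T\ell^{C_1}/(pn^3)$. If $p\le1$ and $\varepsilon_p\le1$, then $K(p)$ is $\varepsilon_p$-accurate w.o.p.

*Proof.* Let $J=\lceil L\rceil+1$. For $0\le j\le J$ put $D_j=3^j\ell^{2C_0+2}$ and $\eta_j=D_j/(pn^3)$. Since $3^J\le9T$, Proposition 2 applies at every level $j$. In particular, all degrees at level $j$ lie in $[D_j/3,D_j]$.

Let $v\in K(p)$. It has positive covariance with $u$, so after a positive affine transformation $v=u+h$ with $h\perp\mathbf1,u$. At level $j$,
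$$r_q\cdot h>-\eta_j\quad(q\in Q^+),\qquad r_q\cdot h<\eta_j\quad(q\in Q^-).\tag{2}$$

*Step 1: most coordinates of $h$ are small.* At level $0$ put
$$\Delta^\pm=D_0^{-1}\big(\operatorname{diag}(\deg^\pm)+W_2^\pm-W_3^\pm-W_4^\pm\big).$$
Summing (2) over the $q$ with $q_1=a$ gives $(\Delta^+h)_a\ge-\eta_0$ and $(\Delta^-h)_a\le\eta_0$. So, coordinatewise,
$$|\Delta h|\le\eta_0+|(\Delta^+-\Delta)h|+|(\Delta^--\Delta)h| .$$
By (1) and Proposition 2, $\|\Delta^\pm-\Delta\|=O(1/\ell)$. Proposition 3 now gives $\|h\|=O(\eta_0\sqrt n)$.

*Step 2: all coordinates are small.* We pass from a spectral bound to expansion, as in Tanner (1984). Put $\theta_j=3^j\eta_0(\ell+j/3)$, so that $\theta_{j+1}=3\theta_j+\eta_j$. Let $S_j=\{a:|h_a|>\theta_j\}$. Step 1 gives $|S_j|\le|S_0|=O(n/\ell^2)$.

If $h_a>\theta_{j+1}$, then by (2) every $q\in Q^-$ at level $j$ with $q_1=a$ has another entry in $S_j$. If $h_a<-\theta_{j+1}$, the same holds for $Q^+$. Let $W$ be the sum of the six matrices $W_i^\pm$ at level $j$, and define $\overline W$ likewise. Then $W1_{S_j}\ge D_j/3$ on $S_{j+1}$, whereas $\overline W1_{S_j}\le6D_j|S_j|/n\le D_j/6$ everywhere. Therefore
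$$|S_{j+1}|(D_j/6)^2\le\|(W-\overline W)1_{S_j}\|^2\le36\,\ell^{2C_0}D_j|S_j| ,$$
which gives $|S_{j+1}|\le3^{-j}|S_j|$. Thus $|S_J|<n3^{-J(J-1)/2}\le1$, and $\|h\|_\infty\le\theta_J\le\varepsilon_p$. ∎

**Theorem 1.** Under Assumption 1, w.h.p. Procedure 1 asks at most $nT\ell^{O(1)}$ questions, and $K^*$ is $n^{-3}T\ell^{O(1)}$-accurate. In particular, $\omega^*\le n^{-3}T\ell^{O(1)}$ w.h.p.

*Proof.* Accuracy is Proposition 4 with $p=1$.

Let $p_i=2^iT\ell^{C_1}/n^3$. W.o.p. Proposition 4 holds for all $O(\ell)$ values $p_i\le1$. The expected number of $q$ with $\tau_q\le p_0$ is $nT\ell^{C_1}$. When a $q$ with $\tau_q\in(p_i,2p_i]$ arrives, we have $K_B\subseteq K(p_i)$. So $q$ needs settling only if $0<|r_q\cdot u|\le4\varepsilon_{p_i}$. By (D), the expected number of such $q$ is at most $n^4p_i\cdot8\varepsilon_{p_i}=8nT\ell^{C_1}$. Markov's inequality completes the proof. ∎

### 4.2 Why fewer questions cannot suffice

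Call a statement *essential* if it is not a nonnegative combination of statements that are not parallel to it. We show that many statements are essential. The reason is that few statements with small margins overlap little, so they can hardly cancel.

For a set $F$ of statements, let $V(F)$ be the union of their supports. For weights $\lambda_r>0$, write $\lambda(F)=\sum_{r\in F}\lambda_r$. Inequality (4) below is a weighted form of the $\ell_1$ bound for expanders of Berinde et al. (2008).

**Proposition 5.** W.h.p. every nonempty linearly independent set $F$ of statements satisfies
$$(3|F|-|V(F)|)\ln\frac n{|F|}\le\sum_{r\in F}\big(14+4\ln(1+g(r))\big).\tag{3}$$
Consequently, for all positive weights with $\sum_F\lambda_rg(r)\le G$,
$$\Big\|\sum_F\lambda_rr\Big\|_1\ge2(1-\gamma)\lambda(F),\qquad\gamma=\frac{14+4\ln(1+G/\lambda(F))}{\ln(n/|F|)}.\tag{4}$$

*Proof.* Fix $s=|F|<n$ and $w=|V(F)|$. Only $w<3s$ matters. The number of independent sets of vectors $r_q$ with these parameters is at most
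$$\binom nw\frac{w^{4s}}{s!}\le e^s(n/s)^w(81es^3)^s .$$
Let $Z_F=\prod_{r\in F}(1+g(r))^{-2}$ if all members of $F$ are statements, and $Z_F=0$ otherwise. By (D), $EZ_F\le n^{-3s}$. Hence $E\sum_FZ_F\le(81e^2)^s(s/n)^{3s-w}$.

A set violating (3) has $Z_F>e^{7s}(s/n)^{(3s-w)/2}$. By Markov's inequality, one exists with probability at most $(81e^{-5})^s\sqrt{s/n}$. Summing over $w$ and $s$ gives $O(n^{-1/2})$.

For (4), the absolute value of coordinate $a\in V(F)$ of the sum is at least
$$2\max_{r:\,r(a)\ne0}\lambda_r-\sum_r\lambda_r|r(a)|.$$
Put $F_y=\{r\in F:\lambda_r>y\}$. Summing over $a$ gives the lower bound $2\int_0^\infty|V(F_y)|\,dy-4\lambda(F)$. By (3) for each $F_y$ and Jensen's inequality, the integral is at least $(3-\gamma)\lambda(F)$. ∎

We need three further facts, all valid w.h.p.

(a) At most $n/\sqrt\ell$ statements have margin at most $1/\ell$.

(b) Among pairs of non-parallel statements with margins at most $T$, at most $T^3$ involve six or fewer consequences, and none involves five or fewer.

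(c) For an absolute $C_2\ge1$ and all $1\le t\le T$, each consequence occurs in at most $\ell^{C_2}t$ statements of margin at most $t$.

By (D), the expected counts in (a) and (b) are at most $n/\ell$, $O(T^2)$ and $O(T^2/n)$. In (c), Proposition 1 covers statements with four distinct entries. The remaining statements through a given consequence are parallel by (b), so there are at most two.

Call a statement *isolated* if its support has size four, its margin is at most $T$, and it belongs to none of the at most $T^3$ pairs in (b).

**Proposition 6.** For an absolute $C_3$, w.h.p. every isolated statement of margin at most $G=T\ell^{-C_3}$ is essential.

*Proof.* For integers $1\le j\le L$ put
$$\gamma_j=\frac{70(1+L-j)}{(L-j)^2+L}.$$
These numbers are $O(L^{-1/2})$ and have sum $O(\ln L)$. So $\prod_j(1-2\gamma_j)\ge\ell^{-c_1}$ for an absolute $c_1>0$. Set
$$C_3=c_1+C_2+4,\qquad\theta=\ell^{-c_1-2},\qquad t_j=3^{-j}G/\theta,\qquad J=\lfloor\log_3t_0\rfloor .$$
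Then $1\le t_j\le3^{L-j}$ for $0\le j\le J$.

Assume (3) and (a)–(c). Suppose that an isolated $r_0$ with $g(r_0)\le G$ is not essential. By Carathéodory's theorem for cones,
$$z:=r_0/4=\sum_{r\in E}\lambda_rr,\qquad\lambda_r>0,$$
for a linearly independent set $E$ of statements not parallel to $r_0$. Here $\|z\|_1=1$, and taking the inner product with $u$ gives $\sum_E\lambda_rg(r)\le G$. We derive conflicting bounds on $\lambda(E)$.

*Step 1: an upper bound.* Let $F$ contain the members of $E$ with margin at most $1/\ell$. Then $\lambda(E\setminus F)\le\ell G$. If $F$ is nonempty, apply (4) with $\lambda(F)/\ell$ in place of $G$. By (a) we have $\gamma=o(1)$, so $\lambda(F)\le\|\sum_F\lambda_rr\|_1\le1+4\ell G$. Thus
$$\lambda(E)\le1+5\ell G.\tag{5}$$

*Step 2: exploring $E$ from $r_0$.* Put $E_0=\emptyset$ and $S_j=V(E_j\cup\{r_0\})$. The *mass* of $r$ on a set $S$ is $\sum_{a\in S}|r(a)|$. We obtain $E_{j+1}$ from $E_j$ in two phases.

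- Add all members of $E$ with margin at most $t_j$ that meet $S_j$.
- Then, as long as possible, add a member with margin at most $T$ and mass at least $2$ on the consequences reached so far.

Every $r\in E\setminus E_j$ with margin at most $T$ then has mass at most $1$ on $S_j$. For $j=0$ this holds because $r_0$ is isolated.

Put $N_j=4\prod_{i<j}(\ell^{C_2+1}t_i)$. Since $\ell^{C_2+1}t_0=T/\ell$, we have for $j\le J$
$$\log_3\frac n{N_j}=\frac{(L-j)^2}2+j\Big(\log_3\ell-\frac12\Big)-\log_34\ \ge\ \frac{(L-j)^2+L\log_3\ell}4.\tag{6}$$
The inequality follows by treating $j\ge L/2$ and $j<L/2$ separately.

We claim that $4+4|E_j|\le N_j$, which also bounds $|S_j|$. Assume this for some $j<J$. By (c), the first phase ends with $s\le2N_{j+1}/\ell$ statements. Each addition in the second phase brings at most two new consequences. After $3s+9$ additions we would have an independent set $F$ with margins at most $T$ and
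$$|F|=4s+9\le N_{j+1},\qquad|V(F)|\le10s+22<\tfrac52|F| .$$
But (3) and (6) give $|V(F)|\ge(3-o(1))|F|$. Hence $|E_{j+1}|\le4s+8$, which proves the claim.

*Step 3: the weight almost triples at each level.* Write $m_j=\lambda(E_j)$. The vector $z-\sum_{E_j}\lambda_rr$ is supported on $S_j$ and equals $\sum_{E\setminus E_j}\lambda_rr$. In the latter sum, the members of margin at most $t_j$ that meet $S_j$ have mass $1$ there and belong to $E_{j+1}$. The members of larger margin have total weight at most $G/t_j$. So
$$\Big\|z-\sum_{E_j}\lambda_rr\Big\|_1\le m_{j+1}-m_j+4\theta3^j.\tag{7}$$
For $j=0$ this gives $m_1\ge3/4$. For $j\ge1$ put $x_j=3^{-j}(m_j-\frac12)$. Then $x_1\ge1/12$ and $m_j\le3(m_j-\frac12)$.

Suppose $1\le j<J$ and $x_j\ge\theta$. Then $G/m_j\le t_j\le3^{L-j}$, so by (6) the value of $\gamma$ in (4) for $E_j$ is at most $\gamma_j$. Combining (4) and (7),
$$m_{j+1}\ge(3-2\gamma_j)m_j-1-4\theta3^j,\qquad\text{hence}\qquad x_{j+1}\ge(1-2\gamma_j)x_j-2\theta .$$
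By induction, for all $1\le j\le J$,
$$x_j\ge\frac1{12}\prod_{1\le i<j}(1-2\gamma_i)-2j\theta\ge\frac{\ell^{-c_1}}{24}\ge\theta .$$
Since $3^J\ge t_0/3$, we obtain $\lambda(E)\ge m_J\ge G\ell^2/72$. This contradicts (5). ∎

**Theorem 2.** Under Assumption 1, w.h.p. every exhaustive set contains at least $nT\ell^{-O(1)}$ pairs, and $\omega^*\ge n^{-3}T\ell^{-O(1)}$.

*Proof.* Apply Proposition 1 for each first entry of $q$. As $G$ exceeds every power of $\ell$, there are $\Omega(nG)$ statements with support of size four and margin in $[G/2,G]$. They are pairwise non-parallel. All but $2T^3$ of them are isolated, hence essential.

If $K_B=K^*$, Farkas' lemma writes each of them as a nonnegative combination of the at most $|B|+2n$ statements defining $K_B$. An essential statement must be parallel to one of these. So $|B|=\Omega(nG)$.

Next, fix one of these essential statements $r_0$. Farkas' lemma gives $w$ with $r_0\cdot w<0$ and $r\cdot w\ge0$ for all other statements. As $t$ increases from $0$, the vector $v=u+tw$ stays in $K^*$ until $r_0\cdot v=0$, and $v_{a^*}-v_{a_*}$ does not decrease. After normalization, $r_0\cdot v$ therefore falls from at least $G/(2n^3)$ towards $0$. As $\|r_0\|_1=4$, we get $\omega^*\ge G/(8n^3)$. ∎

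Theorem 2 concerns all sets of pairs, however they are chosen. It therefore also limits the label elicitation of Jansen et al. (2022), because correct labels on the pairs in $B$ reveal at most their rankings and the order of their strengths.

## 5 Applying the procedure to decision making with prescribed precision

We turn to question (I). If $\omega(B)\le\varepsilon$, every dominance with a normalized expected-utility advantage above $2\varepsilon$ throughout $\mathcal M$ is already visible in the elicited system.

### 5.1 Procedure 2: Measuring against anchors

Fix a non-integer $\alpha\in(0,3)$ and a number $\beta$ with $\alpha/\lceil\alpha\rceil<\beta<1$. Call the first $k=\lceil n^\beta\rceil$ consequences *anchors*, and run Procedure 1 on them alone. By Theorem 1, w.h.p. this takes $k^{1+o(1)}=o(n)$ questions and gives accuracy $\varepsilon_0=k^{-3+o(1)}$ on the anchors. Compute one representation $\hat u$ of the anchors, with minimum $0$ and maximum $1$. The following proof specifies how the other consequences are measured against them.

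**Theorem 3.** Under Assumption 1, there is a procedure that w.h.p. achieves $\omega(B)\le n^{-\alpha}$ with

i) $n+o(n)$ questions if $0<\alpha<1$,

ii) $2n+o(n)$ questions if $1<\alpha<2$,

iii) $O(n\log n)$ questions if $2<\alpha<3$.

*Proof.* Let $\delta_i=k^{-i}\ell^C$ with $C$ a large constant. Proposition 1, applied to grids of intervals, gives the following w.o.p., with $b,c,d$ ranging over anchors.

- Every interval of length $\delta_1$ in $[0,1]$ contains some $u_b$.
- Every interval of length $\delta_2$ in $[0,\frac12]$ contains some $u_b-u_c$.
- Every interval of length $\delta_3$ in $[-\frac12,\frac32]$ contains some $u_b+u_c-u_d$.

In particular, $\hat u_b=u_b+O(\delta_1)$.

A *mark* is a vector $\mu=e_b+e_c-e_d$ formed from anchors. Say that $x$ is *bracketed within $\delta$* if the answers force $\mu\cdot v<v_x<\mu'\cdot v$ for marks with $(\mu'-\mu)\cdot u\le\delta$. Such inequalities are invariant under positive affine maps. So if every non-anchor is bracketed within $\delta$, then $K_B$ is $(\delta+3\varepsilon_0)$-accurate. By the choice of $\beta$, it suffices to achieve $\delta=O(\delta_{\lceil\alpha\rceil}+\varepsilon_0)$.

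i) Present every anchor together with the worst anchor. These differences, together with $0$, cover $[0,\frac34]$ with gaps $O(\delta_1)$. Let $c$ be an anchor with $\hat u_c$ closest to $\frac12$, and present $\{x,c\}$ for every non-anchor $x$. The answer gives the sign of $v_x-v_c$, and the time places $|v_x-v_c|$ between two consecutive differences. This brackets $x$ within $O(\delta_1)$.

ii) Carry out i). Evaluating the marks at $\hat u$ estimates every $u_x$ to within $O(\delta_1)$. We can thus choose anchors $b(x)$ with
$$\big||u_x-u_{b(x)}|-\tfrac14\big|\le C'\delta_1$$
for a constant $C'$. Present all anchor pairs whose $\hat u$-difference is within $C''\delta_1$ of $\frac14$. Choose $C''$ so large that this includes all pairs with true difference within $(C'+1)\delta_1$ of $\frac14$. By Proposition 1 there are $k\ell^{O(1)}=o(n)$ such pairs. Their differences cover this window with gaps $O(\delta_2)$. Presenting $\{x,b(x)\}$ now brackets $x$ within $O(\delta_2)$.

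iii) List the marks in order of $\mu\cdot\hat u$. This list orders two marks correctly whenever their true values differ by more than $6\varepsilon_0$. Its first mark has true value below $0$ and its last above $1$. Two questions compare $v_x$ with a mark, so bisection brackets $x$ between neighbours $\mu,\mu'$ in $O(\log n)$ questions. No mark has its true value in $(\mu\cdot u+6\varepsilon_0,\ \mu'\cdot u-6\varepsilon_0)$. Hence $(\mu'-\mu)\cdot u=O(\delta_3+\varepsilon_0)$. ∎

### 5.2 Optimality of Procedure 2

Counting possible answers would suggest a cost of about $\alpha n$ for $\alpha>1$. The true cost instead jumps at $\alpha=1$ and at $\alpha=2$.

**Theorem 4.** Let Assumption 1 hold and fix $\zeta>0$. A procedure achieves $\omega(B)\le n^{-\alpha}$ with probability $o(1)$ if it asks at most

i) $(1-\zeta)n$ questions and $\alpha>0$,

ii) $(2-\zeta)n$ questions and $\alpha>1$,

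iii) $c_\alpha n\ln n$ questions and $\alpha>2$, for a suitable $c_\alpha>0$.

*Proof.* Fix the procedure's own randomness. Write $\varepsilon=n^{-\alpha}$ and $m=|B|$.

i) Put $d_0=0$, and call the linear form $d_i-d_{i-1}$ a *short gap* if its value at $u$ is at most $8\varepsilon$. Let $H$ be the set of consequences with utility within $2\varepsilon$ of $u_{a^*}$ or $u_{a_*}$. W.h.p. $|H|=o(n)$.

Suppose the short gaps have rank below $n-|H|$. Then some $h$ with $\|h\|_\infty=2\varepsilon$ vanishes on $H$ and is annihilated by all short gaps. It satisfies $u+h\in K_B$, so $\omega(B)\ge2\varepsilon$. Thus success implies that
$$\text{the short gaps have rank at least }n-o(n).\tag{8}$$
This proves i).

ii) Here $m\le2n$. Put $\eta=n^{-(1+\alpha)/2}$. Call a question a *join* if it connects two components of the graph of earlier pairs. Call it a *hit* if its absolute utility difference is within $\eta$ of an earlier one. We show that success needs almost $n$ questions of each kind, and that few questions are both.

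The number of joins is the rank of $d_1,\dots,d_m$. By (8), success needs $n-o(n)$ joins.

The differences of the non-hits are $\eta$-separated. Between two successive ones there is either a gap that is not short, or a run of at least $\eta/(8\varepsilon)$ short gaps. The latter happens at most $8m\varepsilon/\eta=o(n)$ times. So the number of short gaps exceeds the number of hits by at most $o(n)$. By (8), success needs $n-o(n)$ hits.

Call a component *wide* if its utilities span more than $1-1/\ell$. A wide component contains a utility above $1-1/\ell$, and w.h.p. there are only $O(n/\ell)$ such utilities. Hence only $O(n/\ell)$ joins connect two wide components.

For the other joins, fix a guess for $(a^*,a_*)$. Run the procedure with this guess on unconditioned $u$, stopping if the answers contradict it. Before each question, condition on the exact signed differences of all earlier pairs, which determine the run so far. Each component is then independently and uniformly distributed over its translates inside $[0,1]$. So a join involving a component that is not wide has a signed difference with conditional density at most $\ell$. It is a hit with probability at most $8n\eta\ell=o(1)$.

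By comparison with a binomial variable, there are $o(n)$ such hits w.o.p. This holds simultaneously for all of the at most $n^2$ guesses, including the correct one. Thus only $o(n)$ questions are both joins and hits, and success needs $m\ge2n-o(n)$.

iii) Choose $2<\alpha'<\alpha$ and put $\delta=1/\lceil n^{\alpha'}\rceil$. Fix an integer $j$ with $\alpha'(j-1)>2j$. Call $u$ *spread* if no interval of length $8\delta$ contains the absolute differences of $j^2$ pairs. Any $j^2$ pairs include a forest with $j$ edges, and the difference vectors of a forest are independent. By (D), $u$ therefore fails to be spread with probability at most $n^{2j}(16\delta)^{j-1}=o(1)$.

Partition $[0,1]^n$ into cubes of side $\delta$, and condition on a cube containing a spread point $u^0$. Two pairs whose absolute differences at $u^0$ are more than $4\delta$ apart keep their order throughout the cube. So each new time has at most $j^2$ possible ranks, and each question has at most $2j^2$ possible outcomes. Including $(a^*,a_*)$, a budget of $m$ questions allows at most $n^2(2j^2)^m$ transcripts.

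Given $u_{a^*}$ and $u_{a_*}$, a successful transcript confines every other utility to an interval of length at most $\varepsilon$. The conditional probability of success is thus at most
$$n^2(2j^2)^m(\varepsilon/\delta)^{n-2}.$$
This is $o(1)$ for $m\le c_\alpha n\ln n$ with $c_\alpha$ small. ∎

These bounds show when the clock helps. Suppose each question is instead a direct yes-or-no comparison of two utility differences. The last count, applied to the whole cube, shows that imprecision $n^{-\alpha}$ needs $\Omega(n\log n)$ such questions for every $\alpha>0$. For $\alpha<3$, $O(n\log n)$ of them suffice, because after sorting the anchors, Procedure 1 and the bisection use only such comparisons. Timing therefore saves a factor of order $\log n$ for $0<\alpha<2$, and at most a constant factor for $2<\alpha<3$.

## 6 A stylized application example

Suppose the anchors are known to have utilities $0,0.1,\dots,1$ and $0.21,0.22,\dots,0.29$, and that each has been timed against the worst one. The decision maker must choose between a sure consequence $x$, with unknown utility $0.934$, and a lottery. The lottery yields the best consequence with a probability in $[0.80,0.92]$ and the worst one otherwise.

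We first present $x$ with the anchor $0.5$. The decision maker prefers $x$, and the time lies between those for the differences $0.4$ and $0.5$. Hence $0.9<v_x<1$, which leaves the choice open.

We then present $x$ with the anchor $0.7$, so that the difference must fall on the fine part of the ruler. The time lies between those for $0.23$ and $0.24$. Hence $0.93<v_x<0.94$, and the sure consequence is dominant. The same ruler gives two digits for any further consequence in two questions.

## 7 Summary and outlook

For independent uniform utilities and error-free responses, one timed question per consequence gives imprecision close to $n^{-1}$, and a second gives imprecision close to $n^{-2}$. Any further power of $n$ costs order $\log n$ questions per consequence. Up to logarithmic factors, the imprecision ends at $T/n^3$, and exhaustive elicitation costs $T$ questions per consequence. These results are asymptotic, and the logarithmic factors may dominate $T$ at practical sizes. Three directions remain open.

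- *The transitions.* We have not determined the cost at $\alpha=1$ and $\alpha=2$, nor the leading constant for $2<\alpha<3$.
- *Noisy times.* The fine ruler relies on the exact order of very similar times. It is unclear how much of its advantage survives measurement error.
- *Incomplete preferences.* If some pairs are incomparable, the anchor needed for a second question may be unavailable. The cost should then depend on the structure of $R_1$.

## References

Anthony, M. (2026). Chamber geometry and specification numbers of Boolean threshold functions. arXiv:2606.29477.

Arias-Castro, E. (2017). Some theory for ordinal embedding. *Bernoulli* 23.

Berinde, R., Gilbert, A., Indyk, P., Karloff, H., Strauss, M. (2008). Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Allerton Conference*.

Cohn, D., Atlas, L., Ladner, R. (1994). Improving generalization with active learning. *Machine Learning* 15.

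Echenique, F., Saito, K. (2017). Response time and utility. *Journal of Economic Behavior & Organization* 139.

Ellenberg, J., Jain, L. (2019). Convergence rates for ordinal embedding. arXiv:1904.12994.

Fredman, M. (1976). How good is the information theory bound in sorting? *Theoretical Computer Science* 1.

Fukuda, K., Tamura, A., Tokuyama, T. (1993). A theorem on the average number of subfaces in arrangements and oriented matroids. *Geometriae Dedicata* 47.

Jamieson, K., Nowak, R. (2011). Active ranking using pairwise comparisons. *Advances in Neural Information Processing Systems* 24.

Jansen, C., Blocher, H., Augustin, T., Schollmeyer, G. (2022). Information efficient learning of complexly structured preferences: Elicitation procedures and their application to decision making under uncertainty. *International Journal of Approximate Reasoning* 144. arXiv:2110.12879.

Jansen, C., Schollmeyer, G., Augustin, T. (2018). Concepts for decision making under severe uncertainty with partial ordinal and partial cardinal preferences. *International Journal of Approximate Reasoning* 98.

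Kane, D., Lovett, S., Moran, S. (2019). Near-optimal linear decision trees for k-SUM and related problems. *Journal of the ACM* 66.

Kaufmann, T., Metz, Y., Keim, D., Hüllermeier, E. (2025). ResponseRank: Data-efficient reward modeling through preference strength learning. arXiv:2512.25023.

Tanner, R. M. (1984). Explicit concentrators from generalized N-gons. *SIAM Journal on Algebraic and Discrete Methods* 5.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.
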